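# On Polynomial-Time Steepest-Descent Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a choice of step sizes makes steepest descent a polynomial algorithm for linear programming. The program is in Karmarkar's form, with $m$ equations, $n$ variables and a feasible center. Its equations are replaced by a quadratic penalty whose weight is exponentially large but has polynomially many digits. On this formulation, Ye's first-order primal-dual potential reduction algorithm, with its directions and dual updates unchanged, reaches accuracy $\epsilon$ in $O(m\sqrt n\ln(n/\epsilon))$ iterations and lowers the potential in each of them. The step sizes are computed from inner products of successive gradients, and the bit complexity is polynomial for integer data. For independent equations we also give an explicit convex reformulation, again with an exponentially large scale factor, on which plain Euclidean gradient descent needs $O(m\sqrt n\ln^2(n/\epsilon))$ steps in real arithmetic.

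## 1 Linear Programming with a Penalty on the Simplex

We study linear programs in the form of Karmarkar [8]:

$$\begin{array}{ll}\text{Minimize} & c^Tx\\ \text{Subject to} & Ax=0,\ e^Tx=1,\ x\ge 0.\end{array}\tag{1}$$

Here $e=(1,\dots,1)^T$, and $A\in R^{m\times n}$ is nonzero with $Ae=0$, so the center $e/n$ is feasible. The optimal value $c^Tx^*$ need not be known. We scale the data so that $\|A\|\le1$ and $\|c\|_\infty\le1$, and let $\sigma\in(0,1]$ be a lower bound on the nonzero singular values of $A$. Penalizing the equations gives

$$\begin{array}{ll}\text{Minimize} & f(x)=c^Tx+\frac M2\|Ax\|^2\\ \text{Subject to} & e^Tx=1,\ x\ge 0.\end{array}\tag{2}$$

Ye [14] proposed minimizing a convex function on the simplex by diagonally scaled steepest descent on a potential function. His method solves no linear system. However, its iteration bound is proportional to $\gamma/\epsilon$, where $\gamma$ is the Lipschitz parameter of $\nabla f$, whereas its Newton-type counterpart [13] is polynomial. Later first-order methods for linear programming converge linearly, at rates governed by condition measures that can be exponential in the input length [2, 3, 12]. Step-size schedules for smooth strongly convex functions improve the exponent of the condition number [1], but the dependence remains polynomial.

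We show that steepest-descent directions suffice for polynomial time. Given $\epsilon\in(0,1]$, choose

$$\Gamma=\frac m\sigma\Big(\frac{2n}\epsilon\Big)^{\sqrt n+6},\qquad \Lambda\ge\Gamma^{Cm},\qquad M=\Lambda^{32},\tag{3}$$

where $C$ is a sufficiently large absolute constant. For every such $M$ we prove the following.

- With new step sizes, the primal-dual algorithm of [14] applied to (2) solves (1) to accuracy $\epsilon$ in $O(m\sqrt n\ln(n/\epsilon))$ iterations (Theorem 6). For integer data and $\ln\Lambda=O(m\ln\Gamma)$, it runs in polynomial time (Corollary 10).
- If $A$ has full row rank, the iteration $\xi^+=\xi-t\nabla\Phi(\xi)$ on one explicit convex function $\Phi$ solves the dual of (1) to accuracy $\epsilon$ in $O(m\sqrt n\ln^2(n/\epsilon))$ steps of real arithmetic (Theorem 9).

The idea is to make the Lipschitz parameter much larger. Steps of size about $1/M$ then barely move the iterate, yet they change the gradient according to an almost linear recursion. We use $O(m)$ such steps to remove the components of the gradient that have large curvature. What remains is an interior-point direction, along which a long step is safe.

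Several ingredients have a history. Alternating short and long steps is the ravine idea of Gelfand and Tsetlin [6]. It was analyzed locally in [4], and in [9] for sums of non-interacting functions, with bounds exponential in the number of scales. Reciprocal Ritz values as step sizes come from Fletcher's limited memory steepest descent [5]. Imposing equations by a large weight is classical in least squares [11], and Section 4 uses a half-quadratic representation in the spirit of [7].

Polynomial matrix-free algorithms are also known. One can solve the Newton systems of an interior-point method by conjugate gradients, which in exact arithmetic takes the same order of matrix-vector products as Theorem 6, or by the linear-space solver of [10]. What is new, to our knowledge, is a polynomial bound for a method that forms no search direction other than the current (scaled) gradient. Our methods use very high precision, and we make no claim of practical efficiency.

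Throughout, $O^*(b)$ denotes a scalar, vector or matrix of norm at most $\Gamma^{O(m)}b$, where the constant in the exponent is absolute and independent of $C$. Only finitely many such constants occur. We fix $C$ last, so that each factor $\Gamma^{O(m)}$ that arises is at most $\Lambda^{1/2}$.

## 2 Step Sizes from Gradient Inner Products

### 2.1 The Step-Size Rule

A *round* of order $q$, with parameters $h,\eta>0$, consists of $2q+1$ descent steps. Let $g_k$ be the gradient vector used in step $k$, and let $t_k$ be the step size.

1. Take $q+1$ steps of size $t_0=\dots=t_q=h$. With $y_j=g_j-g_{j+1}$, record the numbers $\omega_k=y_{\lfloor k/2\rfloor}^Ty_{\lceil k/2\rceil}$ for $k=0,\dots,2q$.
2. Define a linear functional on polynomials of degree at most $2q$ by
$$\mathcal L(\tau^k)=\omega_k+\eta\sum_{i=0}^{2q}\Big(\frac i{4q}\Big)^k.$$
Let $\pi$ be the monic polynomial of degree $q$ with $\mathcal L(\pi p)=0$ for all $p$ of lower degree. Let $\tau_1<\dots<\tau_q$ be its roots.
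3. Take $q$ steps of sizes $t_{q+j}=h/(1-\tau_j)$, $j=1,\dots,q$.

The three-term recurrence for orthogonal polynomials gives $\pi$ in $O(q^2)$ scalar operations. The rule stores a constant number of vectors and has no other access to the problem data.

### 2.2 Analysis of a Round

We will show that in both algorithms the gradients obey a perturbed linear recursion

$$g_{k+1}=(I-t_kH)g_k+O^*(\nu).\tag{4}$$

The following lemma needs no separation between the eigenvalues of $H$.

**Lemma 1.** *Let $q\in\{m,m+1\}$. Let $H$ be positive semidefinite of rank at most $q$, with the nonzero eigenvalues of $hH$ in $[1/\kappa,1/2]$, where $2\le\kappa\le\Gamma^{O(1)}$. Let $0<\nu\le S$, $hHg_0=O^*(S)$ and $\eta=\Lambda\nu S$. If (4) holds for the first $q+1$ steps, then*

*(a) the round is well defined and $h\le t_0\le\dots\le t_{2q}\le\kappa h$.*

*If, in addition, (4) holds for all steps before step $k$, then*

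*(b) for $k\le 2q$, the component of $g_k$ on the eigenvalues of $H$ above $3/(2t_k)$ is $O^*(\sqrt\eta)$;*

*(c) for $k=2q+1$, we have $hHg_k=O^*(\sqrt\eta)$.*

*Proof.* Put $T=I-hH$ and $y=hHg_0$. By (4), $y_j=T^jy+O^*(\nu)$, so

$$\omega_k=y^TT^ky+O^*(\nu S)=y^TT^ky+O^*(\eta/\Lambda).$$

By Lagrange interpolation, the absolute values of the coefficients of a polynomial $p$ of degree at most $2q$ sum to at most $(6q)^{2q}\sum_i|p(i/4q)|$. Hence, if $p\ge0$ on $J=[0,1-1/\kappa]$,

$$y^Tp(T)y+\frac\eta2\sum_ip\Big(\frac i{4q}\Big)\le\mathcal L(p)\le y^Tp(T)y+\frac{3\eta}2\sum_ip\Big(\frac i{4q}\Big).\tag{5}$$

The vector $y$ lies in the range of $H$, where the spectrum of $T$ is contained in $J$. Thus $\mathcal L(p)>0$ for every such $p\ne0$. In particular, $\mathcal L(p_1p_2)$ is an inner product on polynomials of degree at most $q$. So $\pi$ exists, and it minimizes $\mathcal L(\pi^2)$ among monic polynomials of degree $q$.

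Suppose $\pi$ changed sign at fewer than $q$ interior points of $J$. Multiplying it by a polynomial with exactly those roots would give a nonzero $p\ge0$ on $J$ with $\mathcal L(p)=0$, which is impossible. Therefore $\pi$ has $q$ simple roots in $J$, proving (a).

Let $\chi$ be monic of degree $q$, with roots in $J$ that include all eigenvalues of $T$ on the range of $H$. Then $\chi(T)y=0$ and $|\chi|\le1$ on $J$, so (5) gives

$$\|\pi(T)y\|^2\le\mathcal L(\pi^2)\le\mathcal L(\chi^2)\le\tfrac32(2q+1)\eta.$$

Define $\hat g_k=\prod_{i<k}(I-t_iH)g_0$. Then $\hat g_{2q+1}=\pi(T)T^{q+1}g_0/\pi(1)$. Its component in the range of $H$ has norm at most $\kappa^{q+1}\|\pi(T)y\|=O^*(\sqrt\eta)$, which is (c) for $\hat g$.

If an eigenvalue $\lambda$ exceeds $3/(2t_k)$, then $|1-t_i\lambda|>1/2$ for all $i\ge k$. So the component of $\hat g_k$ on these eigenvalues is at most $2^{2q+1}$ times that of $\hat g_{2q+1}$, which is (b) for $\hat g$.

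Finally, $\|I-t_iH\|\le\kappa$ and (4) give $g_k-\hat g_k=O^*(\nu)$. Since $\nu\le\sqrt\eta$, both conclusions pass to $g_k$. $\square$

We will chain three rounds with the following values, where $P=\max\{1,S\}$ and $\nu=P^2/M$:

$$\begin{array}{c|c|c|c}S&\nu&\eta=\Lambda\nu S&\sqrt{\Lambda\eta}\\ \hline \Lambda^{10}&\Lambda^{-12}&\Lambda^{-1}&1\\ 1&\Lambda^{-32}&\Lambda^{-31}&\Lambda^{-15}\\ \Lambda^{-15}&\Lambda^{-32}&\Lambda^{-46}&\Lambda^{-45/2}\end{array}\tag{6}$$

The last entry of each of the first two rows is the value of $S$ in the next row. The final entry is much smaller than $M^{-1/2}$, which is what a long step requires.

## 3 Potential Reduction and Its Complexity Analysis

### 3.1 The Potential Function and the Dual Step

A *state* consists of a point $x>0$ on the simplex, a vector $s>0$ and a number $\delta$ such that

$$f(u)-\delta\ge s^Tu\quad\text{for all }u\text{ on the simplex}.\tag{7}$$

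In particular $\delta\le c^Tx^*$. Write $\Delta=f(x)-\delta$ and $\rho=n+\sqrt n$. The potential function of [14] is

$$\phi=\rho\ln\Delta-\sum_j\ln x_j-\sum_j\ln s_j=\sqrt n\ln\Delta+\Psi+n\ln n,$$

where $\Psi=-\sum_j\ln w_j$ and $w_j=nx_js_j/\Delta$. By (7), $\sum_jw_j\le n$, and so

$$\Psi\ge\sum_j(w_j-1-\ln w_j)\ge0.\tag{8}$$

We start from $x^0=e/n$, $s^0=c+(n+1)e$ and $\delta^0=-(n+1)$. Then (7) holds, $\Delta^0\le n+2\le 2n$, and $\Psi^0\le n\ln(1+2/n)\le2$. Call a state *admissible* if $\phi\le\phi^0$ and $\Delta>\epsilon$.

**Lemma 2.** *In an admissible state, $\Delta\le9n$, $x^Ts\ge1/\Gamma$, and $\sigma x_j\ge1/\Gamma$ for all $j$.*

*Proof.* We have $\sqrt n\ln\Delta+\Psi\le\sqrt n\ln(2n)+2$. With (8), this gives $\Delta\le2n\exp(2/\sqrt n)\le9n$ and

$$w_j\ge\exp(-3)\,(\epsilon/2n)^{\sqrt n}.$$

Thus $x^Ts\ge\Delta\min_jw_j\ge1/\Gamma$. Taking $u=e/n$ in (7) yields $s_j\le n(2+\Delta)\le10n^2$. Hence $x_j=w_j\Delta/(ns_j)\ge(\epsilon/2n)^{\sqrt n+6}$. $\square$

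Let $X=\mathrm{diag}(x)$ and $\Pi=I-xx^T/\|x\|^2$. The scaled projected gradient of $\phi$, multiplied by $\Delta$, is

$$g=\Pi\,(\rho X\nabla f(x)-\Delta e).$$

Thus $g/\Delta$ is the vector $p(x,\delta)$ of [14]. Since $\Pi$ subtracts a multiple of $Xe$, there is a scalar $\lambda$ with

$$\rho X(\nabla f(x)-\lambda e)=\Delta e+g.\tag{9}$$

The *dual step* keeps $x$ and sets $s^+=\nabla f(x)-\lambda e$ and $\delta^+=f(x)-x^Ts^+$. Its analysis is due to Ye [13, 14], and we include it for our constants. It uses the standard inequality

$$e^Td-\sum_j\ln(1+d_j)\le\frac{\beta^2}{2(1-\beta)}\qquad\text{for }\|d\|\le\beta<1.\tag{10}$$

**Lemma 3.** *If $\|g\|\le\Delta/3$, the dual step produces a state and lowers $\phi$ by at least $1/4$.*

*Proof.* Let $p=g/\Delta$. By (9), $Xs^+=\Delta(e+p)/\rho>0$, and convexity of $f$ gives (7). Since $\Delta^+=\Delta(n+e^Tp)/\rho$,

$$\sqrt n\ln(\Delta^+/\Delta)\le-\frac{2n}{3\rho}\le-\frac13.$$

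By (10), $\Psi^+=n\ln(1+e^Tp/n)-\sum_j\ln(1+p_j)\le1/12$, while $\Psi\ge0$. $\square$

### 3.2 The Steepest-Descent Step

A *primal step* of size $t>0$ keeps $(s,\delta)$ and sets

$$x^+=X(e-tg)+\zeta,\qquad e^T\zeta=0,\quad\|\zeta\|\le M^{-3}.\tag{11}$$

With $\zeta=0$ this is the step of [14], of scaled length $\beta=t\|g\|$. We allow an arbitrary $\zeta$ only to cover rounding in Section 5. For the analysis, define

$$B=AX\Pi,\qquad H=\rho MB^TB,\qquad r=\|Bg\|.$$

Clearly $\|B\|\le1$. For $y$ in the range of $A$, the orthogonality of $A^Ty$ and $e$ gives

$$\|B^Ty\|=\min_\lambda\|X(A^Ty-\lambda e)\|\ge\sigma\min_jx_j\,\|y\|.$$

So in an admissible state the nonzero singular values of $B$ lie in $[1/\Gamma,1]$. Moreover, $g=\Pi(\rho Xc-\Delta e)+\rho MB^TAx$, and the last term is orthogonal to the null space of $B$. Consequently,

$$\|g\|\le\rho+\Delta\sqrt n+\Gamma r.\tag{12}$$

We also use that the projections $\Pi,\Pi'$ at two points $x,x'$ satisfy $\|\Pi-\Pi'\|\le\|x-x'\|/\|x\|$.

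**Lemma 4.** *A primal step with $\beta=t\|g\|\le1/2$ from an admissible state keeps $x$ in the interior of the simplex, and*

$$\phi^+-\phi\le-\frac t\Delta\Big(\|g\|^2-\frac t2g^THg\Big)+\beta^2+O^*(M^{-2}),\tag{13}$$

$$\|g^+-(I-tH)g\|\le3\beta\big(\|g\|+t\|Hg\|+\Delta\big)+O^*(M^{-2}).\tag{14}$$

*Proof.* First let $\zeta=0$. Then $x^+\ge x/2$, and $e^Tx^+=1$ because $x^Tg=0$. Since $f$ is quadratic, (9) gives

$$\rho(\Delta^+-\Delta)=-t\|g\|^2-t\Delta e^Tg+\frac{t^2}2g^THg.\tag{15}$$

Now (13) follows from $\ln(\Delta^+/\Delta)\le(\Delta^+-\Delta)/\Delta$ and (10).

Let $D=I-t\,\mathrm{diag}(g)$ and $v=(I-tH)g$. Again by (9),

$$\rho X^+(\nabla f(x^+)-\lambda e)=D(\Delta e+g-t\rho MXA^TAXg).$$

As $\Pi^+Dx=\Pi^+x^+=0$, we have $\Pi^+D=\Pi^+D\Pi$. Therefore $g^+=\Pi^+(D(\Delta e+v)-\Delta^+e)$. Using $\Pi v=v$,

$$g^+-v=(\Pi^+D-\Pi)v+\Pi^+\big((\Delta-\Delta^+)e-t\Delta g\big).$$

Here $\|\Pi^+D-\Pi\|\le2\beta$. By (15), $\sqrt n|\Delta^+-\Delta|\le\beta(\|g\|+\Delta+t\|Hg\|/2)$. These bounds give (14).

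Now add $\zeta$. Along the added segment every point is at least $x/4$, so $f-\delta\ge1/(4\Gamma)$ by (7) and Lemma 2. The derivatives of $\phi$ and $g$ there are $O^*(M)$. Thus both change by $O^*(M^{-2})$. $\square$

The algorithm runs in *cycles*. A cycle consists of:

- three rounds of order $m$, with $h=1/(2\rho M)$ and the three values of $\eta$ in (6);
- one *long step*, with $1/8\le t\|g\|\le1/6$.

Two tests are made before every primal step. If $\Delta\le\epsilon$, the algorithm stops. Otherwise, if $\|g\|\le\Delta/3$, it takes the dual step instead and ends the current cycle. In particular, $\|g\|>\Delta/3>1/\Gamma$ at every primal step.

**Lemma 5.** *Suppose a round belonging to a row of (6) starts in an admissible state with $r\le S$. Then each of its primal steps is well defined and strictly lowers $\phi$. If the round is completed, it ends with $r\le\sqrt{\Lambda\eta}$.*

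*Proof.* In this proof, subscripts count the steps of the round. The nonzero eigenvalues of $hH_0=B_0^TB_0/2$ lie in $[1/\kappa,1/2]$ with $\kappa=2\Gamma^2$. Also $\|hH_0g_0\|\le S$, and $g_0=O^*(P)$ by (12).

Consider any initial sequence of steps that are taken from admissible states and have sizes in $[h,\kappa h]$. For these steps $t_k\|H_k\|\le\Gamma^2$. While $\beta_k\le1/2$, inequality (14) gives $\|g_{k+1}\|\le\Gamma^{O(1)}(\|g_k\|+1)$. Induction over at most $2m+1$ steps therefore yields

$$g_k=O^*(P),\qquad\beta_k=O^*(P/M)<1/2,\qquad B_k-B_0=O^*(P/M).$$

Hence $t_k(H_k-H_0)=O^*(P/M)$, and (14) becomes (4) with $H=H_0$ and $\nu=P^2/M$.

Now suppose that all steps before step $k$ were of this kind and lowered $\phi$. If step $k$ is taken, its state is admissible. Its size lies in $[h,\kappa h]$, by definition if $k\le m$ and by Lemma 1(a) otherwise. Furthermore,

$$t_kg_k^TH_kg_k\le\tfrac32\|g_k\|^2+O^*(\eta+P^3/M)\le\tfrac74\|g_k\|^2.$$

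The first inequality is trivial for $k\le m$ and follows from Lemma 1(b) otherwise. The second uses $\eta+P^3/M\le2/\Lambda$ and $\|g_k\|>1/\Gamma$. By (13),

$$\phi_{k+1}-\phi_k\le-t_k\|g_k\|^2\Big(\frac1{8\Delta_k}-t_k\Big)+O^*(M^{-2})<0,$$

because the first term is at most $-\Gamma^{-O(1)}/M$. This continues the induction.

At the end of the round, Lemma 1(c) gives $B_0g_{2m+1}=O^*(\sqrt\eta)$. Replacing $B_0$ by $B_{2m+1}$ adds $O^*(\nu)$. Thus $r=O^*(\sqrt\eta)\le\sqrt{\Lambda\eta}$. $\square$

### 3.3 Running Time Analysis

We claim that every cycle that starts with $\Delta>\epsilon$ starts in an admissible state with $r\le\Lambda^{10}$.

At the initial point and after a dual step, $s-\nabla f(x)$ is a multiple of $e$ and $\Delta=x^Ts$. Then $g=\Pi(\rho Xs-\Delta e)$, so $r\le\|g\|\le(\rho+\sqrt n)\Delta\le\Lambda^{10}$.

Next consider a cycle that satisfies the claim and reaches its long step. Three applications of Lemma 5 give $r\le\Lambda^{-45/2}$. Therefore

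$$g=O^*(1),\qquad g^THg=\rho Mr^2=O^*(\Lambda^{-13}),\qquad Hg=O^*(\Lambda^{19/2}).$$

Since $t\le\Gamma$ and $\|g\|>\Delta/3$, inequality (13) gives

$$\phi^+-\phi\le-\beta/3+\beta^2+O^*(\Lambda^{-13})\le-1/40\qquad\text{for }1/8\le\beta\le1/6.$$

By (14), $r^+\le\|g^+\|=O^*(\Lambda^{19/2})\le\Lambda^{10}$. This proves the claim.

Thus every finished cycle has at most $6m+4$ iterations and lowers $\phi$ by at least $1/40$. By (8), the total decrease is at most $\sqrt n\ln(2n/\epsilon)+2$ as long as $\Delta>\epsilon$.

At termination, $c^Tx\le f(x)\le\delta+\epsilon\le c^Tx^*+\epsilon$, which implies $\|Ax\|^2\le6/M$. The projection $\hat x$ of $x$ onto the null space of $A$ lies within $d=\sqrt{6/M}/\sigma$ of $x$ and satisfies $e^T\hat x=1$. So $(\hat x+de)/(1+nd)$ is feasible for (1), and its $\ell_1$ distance from $x$ is at most $3nd\le\epsilon$. Hence $c^Tx^*\le c^Tx+\epsilon$. We have proved

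**Theorem 6.** *Let $M$ satisfy (3). Applied to (2), the steepest-descent potential reduction algorithm above strictly lowers $\phi$ in every iteration and stops after at most*

$$(6m+4)\Big(40\sqrt n\ln\frac{2n}\epsilon+81\Big)$$

*iterations. Its final point $x$ lies on the simplex, and*

$$|c^Tx-c^Tx^*|\le\epsilon,\qquad\|Ax\|\le\sqrt{6/M},\qquad c^Tx^*-2\epsilon\le\delta\le c^Tx^*.$$

Each iteration uses one product with $A$ and one with $A^T$. The iteration bound involves neither $M$ nor $\sigma$.

## 4 Euclidean Gradient Descent and Its Complexity Analysis

We now remove the scaling $X$, the projection $\Pi$ and the dual steps. The scaling and the barrier parameter become slowly moving variables of a single convex function. In this section $A$ has full row rank, arithmetic is exact, and $\circ$ denotes the entrywise product.

### 4.1 A Convex Reformulation

Let $G$ be $A$ with the row $e^T$ appended, and let $b=(0,\dots,0,1)^T$. The singular values of $G$ lie in $[\sigma,\sqrt n]$. The dual of (1) is to maximize $b^Tu$ subject to $s(u)=c-G^Tu\ge0$. Define

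$$\psi(w)=\begin{cases}\frac23-\frac43\ln(2w),&0<w\le\frac12,\\ \frac83(1-w)^2,&\frac12\le w\le1,\\ 0,&w\ge1.\end{cases}$$

Put $\ell=\ln(2n/\epsilon)$ and $K=14n\ell$. For $s(u)>0$, $z\in R^n$ and $\mu>0$, let

$$F(u,z,\mu)=-b^Tu+K\mu+\sum_j\big(z_j+\mu\psi(w_j)\big),\qquad w_j=d_js_j(u),\quad d_j=\frac{\exp(z_j/\mu)}\mu.$$

The function $\psi(\exp(\cdot))$ is convex and nonincreasing, and $\ln s+z$ is concave. So $z+\psi(s\exp z)$ is convex in $(s,z)$. Each summand of $F$ is its perspective, and hence $F$ is convex and continuously differentiable. Minimizing over $z$ recovers the logarithmic barrier function, up to a function of $\mu$.

Let $\alpha>0$ be a sufficiently small absolute constant, fixed before $C$, and let $\theta^2=\alpha^2/(K\sqrt n\,\ell)$. We change units by setting

$$v=(z,\mu/\theta),\qquad\xi=(u/\sqrt M,\ v),\qquad\Phi(\xi)=F(u,z,\mu).$$

The algorithm is $\xi^+=\xi-t\nabla\Phi(\xi)$. A cycle has four rounds of order $m+1$, with

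$$\eta=\Lambda^{17},\ \Lambda^{-1},\ \Lambda^{-31},\ \Lambda^{-46},$$

and with $h=\mu/(8nM)$ evaluated at the start of each round. After the fourth round we stop if $\mu\le\epsilon/(2n)$. Otherwise we take a long step of size $t=\mu/2$.

In the analysis we use the formula $\psi(w)=\frac83(1-w)^2$ for all real $w$. We will show that $1/2<w_j<1$ at every iterate, so this replacement does not change the iterates. With $D=\mathrm{diag}(d)$ and $x=\frac{16}3\mu D(e-w)$, the partial derivatives are

$$F_u=Gx-b,\qquad F_z=e-\tfrac{16}3w\circ(e-w),\qquad F_\mu=K+\sum_j\Big(\psi(w_j)+\tfrac{16}3w_j(1-w_j)\Big(1+\frac{z_j}\mu\Big)\Big).$$

For fixed $v$, the function $F$ is now quadratic in $u$, with Hessian $W=\frac{16}3\mu GD^2G^T$. Let $u(v)$ be its minimizer, and write $\frac34e+a(v)$ for the value of $w$ there. Let $Q$ be the orthogonal projection onto the range of $DG^T$. For any $\bar x$ with $G\bar x=b$ and any $\bar s=s(\bar u)$,

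$$\tfrac34e+a(v)=D\bar s+Q\Big(e-\frac3{16\mu}D^{-1}\bar x-D\bar s\Big).\tag{16}$$

Indeed, at the minimizer $Gx=b$, and the vector in parentheses equals $\frac3{16\mu}D^{-1}(x-\bar x)+D(s-\bar s)$. The first term is annihilated by $Q$ and the second is fixed by it.

Call $v$ *centered* if $\epsilon/(4n)\le\mu\le2/\alpha^2$ and $\|a(v)\|\le\alpha$. For centered $v$, the pair $(x,s)$ at $u(v)$ is primal-dual feasible, with gap $x^Ts\le\frac43n\mu$. Hence $x_j\le1$ and $e^Ts=e^Tc-nb^Tu\le2n(1+n\mu)$. It follows that, at $u(v)$,

$$\frac\epsilon{20n^2}\le\mu d_j\le\frac45,\qquad-4\ell\le\frac{z_j}\mu\le0,\qquad|F_\mu-K|\le6n\ell.\tag{17}$$

Within distance $\Gamma^{-O(1)}$ of a centered $v$, the quantities $W$, $W^{-1}$, $u(v)$, $a(v)$ and their derivatives are therefore bounded by $\Gamma^{O(1)}$. If also $u=O^*(1)$, all derivatives of $F$ in $(u,v)$ up to third order are $O^*(1)$. For centered $v$, (17) places the eigenvalues of $hMW$ in $[\Gamma^{-O(1)},0.43]$.

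### 4.2 Short and Long Gradient Steps

Each cycle will start from a point satisfying

$$\frac\epsilon{3n}\le\mu\le\frac1{\alpha^2},\qquad\|a(v)\|\le\frac{3\alpha}4,\qquad\|DG^T(u-u(v))\|\le\frac1{16}.\tag{18}$$

Write $g=\nabla\Phi=(\sqrt MF_u,F_v)$, and define

$$N=\big[\,I,\ \ M^{-1/2}W^{-1}F_{uv}\,\big],\qquad r=\|Ng\|.$$

**Lemma 7.** *From a point satisfying (18), the four rounds are well defined, keep $1/2<w_j<1$, and move $v$ by $O^*(1/M)$. They end with $r\le\Lambda^{-45/2}$ and $u-u(v)=O^*(1/M)$.*

*Proof.* A gradient step reads

$$u^+=u-tMW(u-u(v)),\qquad v^+=v-tF_v.\tag{19}$$

Over $O(m)$ steps of size at most $\Gamma^{O(1)}/M$, induction shows that $u=O^*(1)$ and that $v$ moves by $O^*(1/M)$. In particular $v$ stays centered. For each round we verify (4) for steps of such sizes. Lemma 1(a) then shows that all steps of the round have such sizes. Subscripts again count steps within a round.

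*The first round.* The first block of $g_k$ equals $\sqrt MW_0(u_k-u(v_0))+O^*(M^{-1/2})$, and the second block is $O^*(1)$. So (4) holds with

$$H=\mathrm{diag}(MW_0,0),\qquad\nu=1,\qquad S=\Lambda^{16},$$

and $\Lambda\nu S=\Lambda^{17}$, as required. A step does not enlarge the components on eigenvalues up to $3/(2t_k)$, and Lemma 1(b) bounds the others. Dividing by $\sqrt M$, we obtain

$$\|W_0^{1/2}(u_k-u(v_0))\|\le\|W_0^{1/2}(u_0-u(v_0))\|+O^*(\Lambda^{-15/2}).$$

The norm $\|W_0^{1/2}\cdot\|$ is a multiple of $\|D_0G^T\cdot\|$. Thus throughout the round

$$\|w-\tfrac34e\|\le\tfrac1{16}+\alpha+O^*(\Lambda^{-15/2})<\tfrac14.$$

By Lemma 1(c), the round ends with $r=O^*(\Lambda^{17/2})\le\Lambda^{10}$.

*The other rounds.* Suppose a round belonging to a row of (6) starts with $r\le S$. The identity

$$Ng=\sqrt MW(u-u(v))+M^{-1/2}W^{-1}F_{uv}F_v\tag{20}$$

gives $u_0-u(v_0)=O^*(P/\sqrt M)$. By (19), this bound persists throughout the round. Hence $g_k=O^*(P)$, and $w$ stays in the required range.

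Let $H=MN_0^TW_0N_0$. This matrix is positive semidefinite of rank $m+1$. Since $N_0N_0^T=I+O^*(1/M)$, it meets the eigenvalue condition of Lemma 1, and $hHg_0=O^*(S)$. It agrees with $\nabla^2\Phi(\xi_0)$ except for an $O^*(1)$ term in the $vv$ block.

We have $u_k-u_0=O^*(P/\sqrt M)$ and $v_k-v_0=O^*(1/M)$. Because $F_u$ is affine in $u$, its Taylor remainder has no term quadratic in $u_k-u_0$. So the remainder of $\sqrt MF_u$ is $O^*(P/M)$, while that of $F_v$ is $O^*(P^2/M)$. Therefore

$$g_k=g_0+H(\xi_k-\xi_0)+O^*(P^2/M).$$

Subtracting consecutive equations gives (4) with $\nu=P^2/M$. Lemma 1(c), together with $N_k-N_0=O^*(P/M)$, shows that the round ends with $r\le\sqrt{\Lambda\eta}$.

After the last round $r\le\Lambda^{-45/2}$, and (20) gives $u-u(v)=O^*(1/M)$. $\square$

**Lemma 8.** *If a cycle starts at a point satisfying (18) and takes its long step, then (18) holds again afterwards. The cycle multiplies $\mu$ by at most $1-\alpha^2/(5\sqrt n\,\ell)$.*

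*Proof.* In this proof $O(\cdot)$ refers to the Euclidean norm, with constants independent of $\alpha$. Let $a=a(v)$ just before the long step, so that $\|a\|\le\alpha$. By Lemma 7,

$$F_z=\tfrac83a+\tfrac{16}3a\circ a+O^*(1/M).$$

Together with (17), this gives

$$\frac{z^+-z}\mu=-\frac43a+O(\alpha^2),\qquad\mu^+=(1-\vartheta)\mu,\qquad\frac{\alpha^2}{4\sqrt n\,\ell}\le\vartheta\le\frac{3\alpha^2}{4\sqrt n\,\ell}.$$

The rounds change $\mu$ by only $O^*(1/M)$, and $\mu>\epsilon/(2n)$ before the long step. Both claims about $\mu$ follow. Since $\|z\|/\mu\le4\ell\sqrt n$, we also have, entrywise in the logarithm,

$$\ln d^+-\ln d=-\tfrac43a+O(\alpha^2).$$

Let $(\bar x,\bar s)$ be the feasible pair at $u(v)$. It satisfies $D\bar s=\frac34e+a$ and $\frac3{16\mu}D^{-1}\bar x=\frac14e-a$. Hence

$$D^+\bar s=\tfrac34e+O(\alpha^2),\qquad\frac3{16\mu^+}(D^+)^{-1}\bar x=\tfrac14e-\tfrac23a+O(\alpha^2).$$

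By (16), $a(v^+)=\frac23Q^+a+O(\alpha^2)$. For small $\alpha$, its norm is at most $3\alpha/4$.

It remains to control $u^+$. By (19), (20) and $r\le\Lambda^{-45/2}$,

$$u^+-u=-W^{-1}F_{uv}(v^+-v)+O^*(\Lambda^{-13/2}).$$

Differentiating $x$ at fixed $u$ gives $F_{uv}(v^+-v)=\frac{16}3\mu GDp$, where

$$p=-\vartheta(e-w)+(e-2w)\circ\Big(\frac{z^+-z}\mu+\vartheta\Big(e+\frac z\mu\Big)\Big)=O(\alpha).$$

Thus $D(s^+-s)=Qp+O^*(\Lambda^{-13/2})=O(\alpha)$, and so $w^+=\frac34e+O(\alpha)$. Finally,

$$\|D^+G^T(u^+-u(v^+))\|=\|w^+-\tfrac34e-a(v^+)\|=O(\alpha)\le\tfrac1{16}.\qquad\square$$

### 4.3 The Starting Point and Running Time Analysis

Start from

$$\mu=\alpha^{-2},\qquad u=-n\mu b,\qquad z=\mu\ln\Big(\frac3{4n}\Big)e.\tag{21}$$

Then $w=\frac34e+3c/(4n\mu)$. Applying (16) with $\bar x=e/n$ and $\bar u=u$ gives $a(v)=(I-Q)\,3c/(4n\mu)$. Since $\|3c/(4n\mu)\|\le\alpha^2$, condition (18) holds.

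By Lemmas 7 and 8, the algorithm stops after $O(\sqrt n\,\ell^2)$ cycles of $O(m)$ steps each, and $1/2<w_j<1$ at every iterate. At termination the duality gap at $u(v)$ is at most $\frac43n\mu\le\frac23\epsilon$, and $u-u(v)=O^*(1/M)$. We have proved

**Theorem 9.** *Let $A$ have full row rank and let $M$ satisfy (3). In exact real arithmetic, Euclidean gradient descent on the convex function $\Phi$, started at (21) with the step sizes above, stops after*

$$O\Big(m\sqrt n\,\ln^2\frac{2n}\epsilon\Big)$$

*steps. Every iterate $u$ is strictly feasible for the dual of (1), and the last one satisfies $b^Tu\ge c^Tx^*-\epsilon$.*

## 5 Bit Complexity for Linear Programming

We return to the algorithm of Section 3. Suppose (1) has integer data of total length $L$, and let $\epsilon$ be a power of $1/2$. Scale $c$ by an integer, and divide $A$ by an integer $U\ge\|A\|$ with $O(L)$ digits. Before this division, the product of the nonzero eigenvalues of $A^TA$ is a positive integer. So we may take $\sigma=U^{-m}$.

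Adding zero columns of cost $1$ does not change the optimal value. We may therefore assume that $n$ is a square, so that $\rho$ and $\Gamma$ are integers. Take $C$ to be an integer and $\Lambda=\Gamma^{Cm}$. Then $M$ has polynomially many digits.

Compute the roots of each polynomial $\pi$ to within $M^{-4}$. Round each primal iterate to a point of the simplex whose coordinates are multiples of $1/(2n^2M^3)$. Together these errors fit into the term $\zeta$ of (11), so Theorem 6 applies. The long step size can be chosen rational, and all other quantities are computed exactly.

A dual step replaces $\delta$ by an affine function of $\delta$ whose coefficients have polynomial length. So the length of $\delta$ grows only additively and remains polynomial. The same then holds for $g$ and the numbers $\omega_k$. The coefficients of the orthogonal polynomials are ratios of Hankel determinants of $\mathcal L$, and they also have polynomial length. Their roots are real and simple, and can be approximated in polynomial time by Sturm sequences and bisection.

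**Corollary 10.** *For integer data, with the parameters and rounding just described, the steepest-descent potential reduction algorithm attains the guarantees of Theorem 6 in a number of bit operations polynomial in $L$ and $\ln(1/\epsilon)$.*

This covers linear programming in general, which reduces in polynomial time to deciding whether an integer system $Ex=0$ has a solution on the simplex [8]. Take $A=[E,\,-Ee]$, and let $c$ be the last unit vector. Then $Ae=0$. The optimal value of (1) is zero if the system is solvable, and at least $2^{-O(L)}$ otherwise. With $\epsilon$ below one third of this bound, the final $\delta$ is positive exactly when the system is unsolvable.

Our analysis uses both the large weight and the feasible center. It leaves open whether some step-size rule is polynomial on the unweighted function $\frac12\|Ex\|^2$, whose curvatures need not separate into two groups.
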